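\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Recovery error under linear invertible priors:\\
deleting one singular value per measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For compressive sensing with a linear invertible generative prior, Asim,
Daniels, Leong, Ahmed, and Hand bounded the expected squared recovery error
from both sides by tail sums of the generator's squared singular values. Their
proof imports the Eckart--Young theorem for one side and the error analysis of
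the randomized SVD for the other. In this paper, we obtain both sides from one
scalar identity. It shows that deleting the largest singular value, together
with one of the $m$ measurements, divides the expected error by a factor
between $1$ and $(m-1)/(m-2)$. These factors telescope to give the theorem. The
proof uses only Gaussian conditioning and the mean of the reciprocal of a
chi-squared variable, and we verify both.
\end{abstract}

\section{Introduction}

A generative model can serve as a prior for recovering a signal from few linear
measurements \citep{bora}. When the model is invertible, every signal lies in
its range, and the recovery error reflects how the model distributes its
variance. \citet{asim} made this precise for a linear generator with singular
values $\sigma_1\geqslant\dots\geqslant\sigma_n>0$. They showed that, with
$4\leqslant m<n$ Gaussian measurements, the expected squared error of the most
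likely consistent signal lies between $\sum_{i>m}\sigma_i^2$ and
$m\sum_{i>m-2}\sigma_i^2$.

Their proof is a reduction to low-rank matrix approximation. The lower bound is
then the theorem of \citet{ey}, and the upper bound is taken from the proof of
Theorem~10.5 of \citet{hmt}. Most of the work lies in the latter. It splits the
singular values into a leading block $\Sigma_1$ and a trailing block
$\Sigma_2$, and splits the Gaussian matrix correspondingly into $\Omega_1$ and
$\Omega_2$. A deterministic structural inequality bounds the error by
$\|\Sigma_2\|_F^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|_F^2$. This expression is
then averaged using the mean of an inverse Wishart matrix.

Several other treatments of the randomized SVD are available. Recent
expositions keep the structural inequality and the Gaussian pseudoinverse
\citep{ekn,bss}. A second approach, due to \citet{wc}, proves that the error is
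monotone in the singular values, sends the leading ones to infinity, and
studies the limiting random matrix. \citet{ew} used a similar worst-case
analysis to find the sharp constants in the Frobenius norm. Both approaches
handle all of the leading singular values at once.

In this paper, we handle them one at a time. The effect of a single singular
value is an explicit scalar fraction, so no structural inequality,
monotonicity lemma, limit, or Wishart matrix is needed. We contribute the
following.
\begin{itemize}
\item We give a two-sided comparison between a recovery problem and the problem
with one fewer measurement and with its largest singular value deleted.
\item By iterating the comparison, we prove both halves of the theorem of
\citet{asim} at full strength, in a self-contained argument of about a page.
\end{itemize}
The resulting bounds are known. What is new, to our knowledge, is the one-step
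comparison and the proof built on it.

\section{Method}\label{sec:method}

Let $G\in\R^{n\times n}$ be invertible, and let $p_G$ be the density of
$\N(0,GG^\T)$, the law of $Gz$ for a standard Gaussian $z$. A signal
$x_0\sim p_G$ is observed through $Ax_0$, where $A\in\R^{m\times n}$ is
independent of $x_0$ and has i.i.d.\ $\N(0,1)$ entries. The estimator studied
by \citet{asim} is
\begin{equation}\label{eq:mle}
\hat x=\argmax\,\{\,p_G(x): Ax=Ax_0\,\}.
\end{equation}

We analyze it by one step of Gaussian elimination. In coordinates where the
prior covariance is diagonal, rotate the measurements so that only the first of
them involves the coordinate of largest variance. The other $m-1$ measurements
then pose a smaller problem of the same kind for the other $n-1$ coordinates.
After solving that problem, we account for the first measurement by a rank-one
update of the covariance.

\section{Theory}

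The following statement contains Theorem~1 of \citet{asim}, which assumes
$m\geqslant4$ and has the factor $m$ in place of $m-1$.

\begin{thm}\label{thm:main}
Let $\sigma_1\geqslant\dots\geqslant\sigma_n>0$ be the singular values of $G$,
and let $2\leqslant m<n$. With $x_0$, $A$, and $\hat x$ as in
Section~\ref{sec:method},
\[
\sum_{i>m}\sigma_i^2\ \leqslant\ \E_A\E_{x_0}\|\hat x-x_0\|^2\ \leqslant\
(m-1)\sum_{i>m-2}\sigma_i^2 .
\]
\end{thm}

The two tail sums correspond to two places to stop the elimination. The lower
comparison holds until the measurements run out, after $m$ deletions. The upper
comparison needs at least three measurements, so it allows $m-2$ deletions.

The factor $m-1$ is also what the bound of \citet{hmt} gives at target rank
$m-2$. Gaussian signals were studied earlier by \citet{ys}, who evaluated the
corresponding constants by simulation. We share their starting point, the
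classical fact that the mean squared error is the trace of a conditional
covariance.

The complete proof is in Appendix~\ref{sec:proofs}.

\section{Discussion}

Both bounds in Theorem~\ref{thm:main} come from estimating the single fraction
in identity~\eqref{eq:identity}, once from below and once from above.
\citet{asim} interpreted their theorem as saying that each further measurement
buys about one more dimension of the signal model. The comparison
\eqref{eq:step} expresses that exchange directly.

The closest earlier argument is that of \citet[Section~2.3]{wc}. They rotate
the Gaussian matrix into block triangular form, and a smaller problem on the
trailing singular values appears in the limit where the leading ones are
infinite. They also apply test vectors sequentially (their Lemma~A.4). Our
argument eliminates a single coordinate and keeps its variance finite. This
makes the step exact, allows it to be iterated, and yields the lower bound too.
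The rotation itself is classical: it is the first step in the decomposition of
\citet{bartlett} and in the bidiagonalization of \citet{silverstein}.

The two remarks below use the notation of the appendix and are not needed for
Theorem~\ref{thm:main}.

\medskip\noindent
\textit{What happens if the elimination is stopped earlier?}\\
After $k\leqslant m-2$ deletions, the accumulated factor is $(m-1)/(m-k-1)$. In
the remaining problem, the conditional mean is at least as accurate in mean
square as the orthogonal projection of the signal onto the row space of the
measurement matrix. By rotational invariance, that projector has mean
$\frac{m-k}{n-k}I$. Hence
\[
\E_A\E_{x_0}\|\hat x-x_0\|^2\leqslant
\frac{m-1}{m-k-1}\cdot\frac{n-m}{n-k}\sum_{i>k}\sigma_i^2 .
\]
In the present setting, this is the sharp refinement by
\citet[Theorem~3.2]{ew} of the bound of \citet{hmt}.

\medskip\noindent
\textit{Is anything lost by working one step at a time?}\\
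In the worst case, no. As $\sigma_1\to\infty$, the last fraction in
\eqref{eq:identity} tends to its upper estimate $g^\T Cg/\rho^2$. By dominated
convergence, the upper comparison in \eqref{eq:step} becomes an equality in the
limit. Now take $\sigma_{m-1}=\dots=\sigma_n=1$, so that
$\Err_2(\sigma_{m-1},\dots,\sigma_n)=n-m$, and send
$\sigma_1,\dots,\sigma_{m-2}$ to infinity in that order. The error tends to
$(m-1)(n-m)$, while $\sum_{i>m-2}\sigma_i^2=n-m+2$. Thus $m-1$ is the smallest
factor valid for all $n$, in agreement with \citet[Theorem~3.3]{ew}.

\appendix
\section{Appendix}
\subsection{Proofs}\label{sec:proofs}

We write $\preceq$ for the positive semidefinite order, and we ignore the null
event on which a Gaussian matrix is rank deficient or has a zero column.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $(x_0,A)$ by $(U^\T x_0,AU)$ for a fixed orthogonal $U$ changes
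neither the error nor the law of $A$. So assume that $x_0$ has covariance
$\diag(\sigma_1^2,\dots,\sigma_n^2)$. By Lemma~\ref{lem:cond}, $\hat x$ is the
conditional mean of $x_0$, so the quantity to be bounded is
\[
\Err_m(\sigma_1,\dots,\sigma_n):=\E\,\tr\operatorname{Cov}(x_0\mid A,\,Ax_0).
\]
It is at most $\sum_i\sigma_i^2$, with equality when $m=0$. We claim that
\begin{equation}\label{eq:step}
\Err_{m-1}(\sigma_2,\dots,\sigma_n)\ \leqslant\
\Err_m(\sigma_1,\dots,\sigma_n)\ \leqslant\
\frac{m-1}{m-2}\,\Err_{m-1}(\sigma_2,\dots,\sigma_n),
\end{equation}
where the left inequality holds for $1\leqslant m<n$ and the right one for
$3\leqslant m<n$.

To prove this, multiply $A$ on the left by an orthogonal matrix, depending only
on the first column of $A$, that sends this column to $(\rho,0,\dots,0)^\T$
with $\rho>0$. The measurements carry the same information as before, and their
matrix becomes
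\[
\begin{pmatrix}\rho&g^\T\\0&B\end{pmatrix}.
\]
Given the first column, the other columns are still independent standard
Gaussian vectors. Thus $\rho$, $g$, and $B$ are independent,
$\rho^2\sim\chi^2_m$, and $g$ and $B$ have i.i.d.\ $\N(0,1)$ entries.

Fix this matrix, and condition $x_0$ on the last $m-1$ measurements. They do
not involve the first coordinate, which is independent of the others, so the
covariance becomes $D=\diag(\sigma_1^2,C)$. Here $C$ is the conditional
covariance in the problem with singular values $\sigma_2,\dots,\sigma_n$ and
measurement matrix $B$. It depends only on $B$ and satisfies
\[
\E\tr C=\Err_{m-1}(\sigma_2,\dots,\sigma_n),\qquad
0\preceq C\preceq\diag(\sigma_2^2,\dots,\sigma_n^2)\preceq\sigma_1^2I .
\]
Next condition on the first measurement, whose row is $w^\T=(\rho,g^\T)$. By
Lemma~\ref{lem:cond}, the covariance becomes $D-Dww^\T D/(w^\T Dw)$, which has
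trace
\begin{equation}\label{eq:identity}
\tr C+\sigma_1^2-\frac{\sigma_1^4\rho^2+g^\T C^2g}{\sigma_1^2\rho^2+g^\T Cg}
\ =\ \tr C+\frac{g^\T(\sigma_1^2C-C^2)\,g}{\sigma_1^2\rho^2+g^\T Cg}.
\end{equation}
Since $0\preceq C^2\preceq\sigma_1^2C$, the last fraction lies between $0$ and
$g^\T Cg/\rho^2$. For $m\geqslant3$, independence and Lemma~\ref{lem:chi} give
$\E[g^\T Cg/\rho^2]=\E[\tr C]/(m-2)$. Taking expectations in
\eqref{eq:identity} proves \eqref{eq:step}.

Applying the left inequality of \eqref{eq:step} $m$ times gives
\[
\Err_m(\sigma_1,\dots,\sigma_n)\geqslant\Err_0(\sigma_{m+1},\dots,\sigma_n)
=\sum_{i>m}\sigma_i^2 .
\]
Applying the right inequality $m-2$ times gives
\[
\Err_m(\sigma_1,\dots,\sigma_n)\leqslant
\frac{m-1}{m-2}\cdot\frac{m-2}{m-3}\cdots\frac21\;
\Err_2(\sigma_{m-1},\dots,\sigma_n)
\leqslant(m-1)\sum_{i>m-2}\sigma_i^2 . \qedhere
\]
\end{proof}

For completeness, we verify the two textbook facts used above. The first is the
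rule for conditioning a Gaussian vector.

\begin{lem}\label{lem:cond}
Let $x$ be Gaussian with covariance $S\succeq0$, and let $M$ be a fixed matrix
with $MSM^\T$ invertible. Given $Mx=y$, the vector $x$ is Gaussian with
covariance $S-SM^\T(MSM^\T)^{-1}MS\preceq S$. If $x$ is centered and $S$ is
invertible, then the conditional mean is the unique maximizer of the density of
$x$ on $\{u:Mu=y\}$.
\end{lem}

\begin{proof}
After a translation, $x$ is centered. Put $K=SM^\T(MSM^\T)^{-1}$. The vector
$x-KMx$ has covariance $S-KMS$ and is uncorrelated with $Mx$, hence independent
of it. The conditional law is therefore $\N(Ky,S-KMS)$. For the last claim,
each solution of $Mu=y$ is $u=Ky+v$ with $Mv=0$. Then $v^\T S^{-1}K=0$, so
$u^\T S^{-1}u=(Ky)^\T S^{-1}Ky+v^\T S^{-1}v$, which is smallest exactly at
$v=0$.
\end{proof}

The second is the inverse moment of a chi-squared variable.

\begin{lem}\label{lem:chi}
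If $\rho$ is the length of a standard Gaussian vector in $\R^m$ and
$m\geqslant3$, then $\E\rho^{-2}=1/(m-2)$.
\end{lem}

\begin{proof}
The density of $\rho$ is proportional to $t^{m-1}e^{-t^2/2}$ on $t>0$, and
integration by parts gives
$\int_0^\infty t^{m-1}e^{-t^2/2}\,dt=(m-2)\int_0^\infty t^{m-3}e^{-t^2/2}\,dt$.
\end{proof}

\end{document}
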